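# ON THE SET OF PARAMETER VALUES AT WHICH AN INTEGRABLE LIKELIHOOD RATIO DERIVATIVE ESTIMATOR IS BIASED

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A likelihood ratio derivative estimator is usually proved unbiased by dominating it over a neighborhood of the parameter. We ask what remains true when the estimator is only known to be integrable. The parameter is scalar and acts only through the probability law. Consider a simulation stopped at any almost surely finite stopping time, whose inputs have positive Fisher information and smooth log-densities with suitable moment bounds. Among the parameter values where the derivative exists, the estimator is integrable, and the cost has a moment of order above one, those where the estimator is biased form a set of zero 1/2-dimensional Hausdorff measure. No moment of the horizon is assumed. Dimension 1/2 is attained with normal inputs and a bounded cost. If the score functions lie in a space of analytic functions of dimension $m\ge2$, an integrable cost suffices and the exponent is $1-1/m$, which is sharp for every even $m$. For Cauchy inputs an integrable cost does not suffice: we construct one whose expectation is $\theta$ and whose derivative estimator has mean zero at almost every $\theta$.

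( DERIVATIVE ESTIMATION, LIKELIHOOD RATIO, RANDOM HORIZON, HAUSDORFF MEASURE )

## 1. Introduction

This paper takes up the question of L'Ecuyer (1995): what must be checked before a likelihood ratio (LR) derivative estimator can be declared unbiased? For broad classes of inputs, we show that little more than the existence of its mean is needed if one allows an exceptional set of parameter values, and we find how large that set can be.

Let $\Theta$ be an open interval, let $P_\theta$ be the law of the sample path $\omega$, and let $G$ be a dominating law under which the simulation is run. We assume throughout that the $P_\theta$ have a common support $\Omega$, on which $L(\theta,\omega)=(dP_\theta/dG)(\omega)$ is positive and continuously differentiable in $\theta$. The cost $h(\omega)$ is measurable and does not depend on $\theta$. With primes denoting derivatives in $\theta$, the expected cost, the score function and the LR estimator are

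$$\alpha(\theta)=E_\theta[h],\qquad S=L'/L,\qquad \psi=hL'=hLS. \tag{1}$$

Neither $E_G|\psi|=E_\theta|hS|$ nor the mean $D(\theta)=E_G[\psi]=E_\theta[hS]$ depends on $G$. The *bias set* is the set of $\theta$ at which $\psi$ is integrable, $\alpha'(\theta)$ exists, and $D(\theta)\ne\alpha'(\theta)$.

The usual criteria for $D=\alpha'$ control the system over a whole neighborhood of $\theta$. L'Ecuyer (1990, 1995) asks for an integrable bound on $\sup_\theta|\psi|$; see also Reiman and Weiss (1989). For random horizons, Glynn and L'Ecuyer (1995) use exponential moments of the stopping time, and Heidergott and Vázquez-Abad (2006) use a second moment. Rhee and Glynn (2017) replace such moments by a pair of Lyapunov inequalities. Domination is also the standard hypothesis in machine learning and probabilistic programming (Mohamed et al. 2020, Lew et al. 2023). If $E_G|\psi|$ is locally integrable as a function of $\theta$, Fubini's theorem gives $D=\alpha'$ almost everywhere, but this again requires an estimate across parameter values.

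The earlier work closest in spirit concerns second moments. Simons (1980) showed that a sequential estimator of a normal mean can violate the Cramér–Rao inequality, and Simons and Woodroofe (1983) proved an almost-everywhere version of that inequality. Here we assume neither a finite variance nor a finite expected horizon.

Write $\mathcal H^s$ for $s$-dimensional Hausdorff measure. Our main results are as follows.

- If the scores lie in an $m$-dimensional space of analytic functions, $m\ge2$, the bias set of every cost is $\mathcal H^{1-1/m}$-null (Theorem 2).
- For smooth inputs satisfying Assumption B2 below and any almost surely finite stopping time, the part of the bias set where $h$ has a moment of order above one is $\mathcal H^{1/2}$-null (Theorem 3).
- The first exponent is sharp for even $m$, and the second is sharp for normal inputs (Proposition 1). The moment condition on $h$ cannot be dropped: for Cauchy inputs, the bias set can have full Lebesgue measure (Proposition 2).

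We also identify $D$ when $\alpha$ is not known to be differentiable. Recall that $d$ is the *approximate derivative* of $\alpha$ at $\theta$ if, for $U$ uniform on $(-1,1)$,

$$\frac{\alpha(\theta+\delta U)-\alpha(\theta)}{\delta U}\to d\quad\text{in probability as }\delta\downarrow0,$$

an undefined quotient being counted as infinite. In both theorems, $D(\theta)$ is the approximate derivative at almost every $\theta$ where the stated integrability holds.

The exponent 1/2 has a simple origin. A path with $n$ inputs typically has a likelihood peak of width $w=n^{-1/2}$. The estimator can overlook this peak only where the score is of order one, which is a window of length $w^2$. In dimension 1/2, that window counts for $w$, the width of the peak.

Section 2 turns this observation into a general theorem, which §3 applies to simulations. Section 4 gives the two counterexamples.

## 2. A Condition on the Shape of the Score Function

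The following assumption limits how flat a peak of the likelihood can be. It does not involve the cost.

**ASSUMPTION B1($m$).** Let $m\ge2$ be an integer, $\Upsilon\subset\Theta$ a compact interval, and $\Omega=\Omega_0\cup\Omega_1$ a measurable partition. There is a constant $A$ such that, for all $\omega\in\Omega_0$, $S(\cdot,\omega)$ is of class $C^m$ and

$$|S^{(m)}|\le A\sum_{j=0}^{m-1}|S^{(j)}|\quad\text{on }\Upsilon.\qquad\blacksquare \tag{2}$$

Put $s=1-1/m$, and define

$$\Lambda=1_{\Omega_1}\sup_\Upsilon|S|,\qquad M(\theta)=E_\theta\big[|h|(1+|S|+\Lambda)\big],\qquad X=\{\theta\in\Upsilon: M(\theta)<\infty\}.$$

The set $\Omega_1$ is used only in §3.2, where it collects rare paths. When it is empty, $X$ is just the set where $h$ and $\psi$ are integrable. The functions $M$, $\alpha$ and $D$ are Borel on the Borel set $X$.

**THEOREM 1.** *Let B1($m$) hold.*

*(a) For every $\theta\in X$ outside an $\mathcal H^s$-null set, there are $\theta_n\in X\setminus\{\theta\}$ with $\theta_n\to\theta$ and $[\alpha(\theta_n)-\alpha(\theta)]/(\theta_n-\theta)\to D(\theta)$. In particular, the bias set meets $X$ in an $\mathcal H^s$-null set.*

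*(b) At Lebesgue-almost every $\theta\in X$, $D(\theta)$ is the approximate derivative of $\alpha$.*

*(c) If $m=2$ and $M$ is bounded on $\Upsilon$, then at every interior point of $\Upsilon$,*

$$\lim_{\delta\downarrow0}\frac{\alpha(\theta+\delta)-\alpha(\theta-\delta)}{2\delta}=D(\theta). \tag{3}$$

Call a Borel measure $\mu$ *admissible* if $\mu(J)\le|J|^s$ for every interval $J$, where $|J|$ is its length. Frostman's lemma says that every Borel set of positive $\mathcal H^s$ measure carries a nonzero admissible measure (Mattila 1995, Theorem 8.8).

We need two lemmas. The first is a sublevel-set estimate of a classical kind. Its interpolation argument appears, for example, in Kleinbock and Margulis (1998).

**LEMMA 1.** *There are $\delta_0=\delta_0(m,A)\in(0,1]$ and $C_0=C_0(m)$ with the following properties. Let $\omega\in\Omega_0$, let $J\subseteq\Upsilon$ be an interval with $0<|J|\le\delta_0$, and put $\sigma=\sup_J|S|$. Then*

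$$\sum_{j<m}|J|^j\sup_J|S^{(j)}|\le C_0\sigma. \tag{4}$$

*If $\sigma>0$ and $t>0$, the set $\{\theta\in J:|S|\le t\sigma\}$ is covered by $m-1$ intervals of length $2(3mt)^{1/(m-1)}|J|$, and for admissible $\mu$,*

$$\mu\{\theta\in J:|S|\le t\sigma\}\le C_0t^{1/m}|J|^s. \tag{5}$$

PROOF. Let $N$ be the left side of (4) and $R=|J|^m\sup_J|S^{(m)}|$. Taylor's formula and the equivalence of norms on polynomials of degree below $m$ give $N\le c(\sigma+R)$, with $c=c(m)$. By (2), $R\le A|J|N$. If $cA\delta_0\le1/4$, it follows that $N\le2c\sigma$ and $R\le\sigma/2$.

Suppose the sublevel set contains $m$ points at mutual distances at least $\gamma|J|$. Lagrange interpolation at these points gives $\sigma\le m\gamma^{1-m}t\sigma+R$, so $\gamma^{m-1}\le2mt$. For $\gamma=(3mt)^{1/(m-1)}$, a maximal $\gamma|J|$-separated subset therefore has at most $m-1$ points. This gives the covering, and (5) follows because $s/(m-1)=1/m$. ■

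The second lemma is the main step. It says that $\alpha$ is nearly constant on the set where $M$ is small, however irregular that set is and whatever happens outside it.

**LEMMA 2.** *Let $I\subseteq\Upsilon$ be an interval of length $\delta\in(0,\delta_0]$, let $0<\varepsilon\le\eta$, and let $\mu$ be an admissible measure carried by $F=\{\theta\in I:M(\theta)\le\varepsilon\}$. Then for some real number $c$,*

$$\mu\{\theta\in F:|\alpha(\theta)-c|>11\eta\delta\}\le 6C_0(\varepsilon/\eta)^{1/m}\delta^s. \tag{6}$$

PROOF. Put $t=\varepsilon/\eta$ and $d\lambda=|h|\,dG$. Since $\mu$ has no atoms, we may take $I$ and its dyadic subintervals to be half-open. We may also assume $\mu(F)>2C_0t^{1/m}\delta^s$, as otherwise (6) is trivial. Split $\Omega_0$ into

$$\Omega_2=\{\omega\in\Omega_0:\delta\sup\nolimits_I|S|\le1\},\qquad\Omega_3=\Omega_0\setminus\Omega_2,$$

and let $T_i(\theta)=\int_{\Omega_i}hL\,dG$, so that $\alpha=T_1+T_2+T_3$ on $F$.

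On $\Omega_1$, we have $|L(\theta)-L(\vartheta)|\le\delta\Lambda[L(\theta)+L(\vartheta)]$ for $\theta,\vartheta\in I$. Hence $T_1$ oscillates by at most $2\varepsilon\delta$ on $F$.

On $\Omega_2$, $L$ varies over $I$ by a factor of at most $e$. Unless $S$ vanishes on $I$, (5) shows that $|S|>t\sup_I|S|$ on a set of $\mu$-measure at least $\mu(F)/2$. In either case,

$$\sup_I|L'|\le\frac{2e}{t\mu(F)}\int_F|L'|\,d\mu .$$

Integrating against $\lambda$ gives $\int_{\Omega_2}\sup_I|L'|\,d\lambda\le2e\varepsilon/t=2e\eta$. Hence $T_2$ oscillates by at most $2e\eta\delta$ on $F$.

For $\omega\in\Omega_3$, let $W(\omega)$ consist of the maximal dyadic subintervals $J$ of $I$ with $|J|\sup_J|S|\le1$. They form a finite partition of $I$, and $I$ is not among them. On the parent of such a $J$, the supremum of $|S|$ exceeds $1/(2|J|)$. Applying (5) to the parent, and using $1/m+s=1$, we get for every $K>0$

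$$\mu\{\theta\in J:|S|\le K\}\le2C_0K^{1/m}|J|,\qquad J\in W(\omega). \tag{7}$$

For each dyadic $J$ that meets $F$, let

$$a_J=\int_{\{\omega\in\Omega_3:\,J\in W(\omega)\}}\inf_JL\;d\lambda\ \le\ \varepsilon,$$

and let $a_J=0$ for the other dyadic intervals. Then $|T_3(\theta)|\le e\sum_{J\ni\theta}a_J$ on $F$. Put $y=\eta\delta$ and $F^*=\{\theta\in F:\sum_{J\ni\theta}a_J\ge y\}$. Since $2+3e<11$, it remains to bound $\mu(F^*)$ by the right side of (6).

We cap the accumulated weights at $y$ by setting

$$b_J=\min\Big(y,\sum_{\tilde J\supseteq J}a_{\tilde J}\Big)-\min\Big(y,\sum_{\tilde J\supsetneq J}a_{\tilde J}\Big).$$

Then $0\le b_J\le a_J$. The sum $\sum_{J\ni\theta}b_J$ is at most $y$ on $I$ and equals $y$ on $F^*$. In particular, $\sum_Jb_J|J|\le y\delta$. For $J\in W(\omega)$, (7) implies

$$\mu(J\cap F^*)\le2C_0K^{1/m}|J|+\frac1K\int_{J\cap F^*}|S|\,d\mu .$$

For each $J$ with $a_J>0$, multiply this by $(b_J/a_J)\inf_JL$ and integrate against $\lambda$ over the paths with $J\in W(\omega)$. Then sum over $J$. As the members of $W(\omega)$ are disjoint,

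$$y\mu(F^*)=\sum_Jb_J\,\mu(J\cap F^*)\le2C_0K^{1/m}y\delta+\frac1K\int_{F^*}M\,d\mu .$$

With $K=2\varepsilon/y=2t/\delta$, the last term is at most $y\mu(F^*)/2$. Therefore $\mu(F^*)\le4C_0(2t)^{1/m}\delta^s\le6C_0t^{1/m}\delta^s$. ■

PROOF OF THEOREM 1. Let $\alpha_N$, $D_N$ and $M_N$ correspond to the cost

$$h_N=h\,1\{|h|\sup\nolimits_\Upsilon(L+|L'|)>N\}.$$

Then $M_N\downarrow0$ on $X$. By bounded convergence, the expectation of $h-h_N$ is continuously differentiable on $\Upsilon$, and its derivative equals $D-D_N$ on $X$. Let $\rho_N$ be the modulus of continuity of that derivative. For $\theta,\vartheta\in X$, put $\mathcal R(\theta,\vartheta)=\alpha(\vartheta)-\alpha(\theta)-(\vartheta-\theta)D(\theta)$. Then

$$\big|\mathcal R(\theta,\vartheta)-[\alpha_N(\vartheta)-\alpha_N(\theta)]\big|\le\big[M_N(\theta)+\rho_N(|\vartheta-\theta|)\big]\,|\vartheta-\theta|. \tag{8}$$

*Part (a).* Let $E_\kappa$ be the set of $\theta\in X$ such that $|\mathcal R(\theta,\vartheta)|\ge2\kappa|\vartheta-\theta|$ for all $\vartheta\in X$ within distance $\kappa$ of $\theta$. The exceptional set is the union of the $E_\kappa$ over rational $\kappa>0$. Fix $\kappa$. Choose $\eta>0$ with $(22\eta/\kappa)^s\le1/4$, and then $0<\varepsilon\le\min(\eta,\kappa/2)$ with $6C_0(\varepsilon/\eta)^{1/m}\le1/4$.

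The set $E_\kappa$ is a countable union of sets $E=\{\theta\in E_\kappa\cap I_0:M_N(\theta)\le\varepsilon\}$, where the interval $I_0\subseteq\Upsilon$ satisfies $|I_0|\le\min(\kappa,\delta_0)$ and $\rho_N(|I_0|)\le\kappa/2$. By (8),

$$|\alpha_N(\vartheta)-\alpha_N(\theta)|\ge\kappa|\vartheta-\theta|\qquad(\theta,\vartheta\in E). \tag{9}$$

Enlarge $E$ to the Borel set of all $\theta\in I_0$ such that $M_N(\theta)\le\varepsilon$ and $(\theta,\alpha_N(\theta))$ lies in the closure of the graph of $\alpha_N|_E$. This preserves (9).

Let $\mu$ be an admissible measure carried by $E$, and let $I\subseteq I_0$ be an interval of length $\delta$. Apply Lemma 2 to $h_N$ and $\mu|_I$. By (9), the points of $E$ where $|\alpha_N-c|\le11\eta\delta$ lie in an interval of length $22\eta\delta/\kappa$. Hence

$$\mu(I)\le(22\eta\delta/\kappa)^s+6C_0(\varepsilon/\eta)^{1/m}\delta^s\le\delta^s/2 .$$

So $2\mu$ is admissible too. Repeating the argument shows that $2^j\mu$ is admissible for every $j$, which forces $\mu=0$. By Frostman's lemma, $\mathcal H^s(E)=0$.

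*Part (b).* Almost every $\theta\in X$ is a point of approximate continuity of all the $\alpha_N$, and a density point of every set $\{M_N\le\varepsilon\}$, $\varepsilon$ rational, that contains it. Fix such a $\theta$. Take a rational $\varepsilon\in(0,1)$ with $\beta=7C_0\varepsilon^{1/(2m)}<1/3$, and take $N$ with $M_N(\theta)\le\varepsilon$.

Let $I_k$ be the interval of length $2^{-k}$ centered at $\theta$. Lebesgue measure on $I_k\cap\{M_N\le\varepsilon\}$, multiplied by $|I_k|^{s-1}$, is admissible. For large $k$, Lemma 2 with $\eta=\sqrt\varepsilon$ thus gives a number $c_k$ such that $|\alpha_N-c_k|\le11\sqrt\varepsilon\,2^{-k}$ on all of $I_k$ except a fraction at most $\beta$.

Since $\beta<1/3$, some point satisfies this inequality for both $k$ and $k+1$. Summing the resulting bounds on $|c_k-c_{k+1}|$ shows that $c_k$ is within $33\sqrt\varepsilon\,2^{-k}$ of a limit. By approximate continuity, the limit is $\alpha_N(\theta)$. For large $k$, (8) now gives $|\mathcal R(\theta,\vartheta)|\le46\sqrt\varepsilon\,2^{-k}$ for all $\vartheta\in I_k$ except a fraction at most $\beta$. As $\varepsilon$ and $\beta$ can be made arbitrarily small, $\mathcal R(\theta,\theta+\delta U)/\delta\to0$ in probability. This proves (b).

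*Part (c).* Translate so that $\theta=0$. Fix $K\ge1$ and let $2\delta\le\delta_0$. Put $I=[-\delta,\delta]\subseteq\Upsilon$, $J_+=[\delta-\delta/K,\delta]$, $J_-=-J_+$, and

$$\Delta_\delta=\frac{L(\delta)-L(-\delta)}{2\delta},\qquad R_\delta=\frac1\delta\int_{J_+\cup J_-}|L'|\,d\vartheta+\frac\Lambda K\,[L(\delta)+L(-\delta)].$$

We claim that, with constants $C_K$ independent of $\omega$ and $\delta$,

$$|\Delta_\delta|\le C_K(1+|S(0)|+\Lambda)L(0)+R_\delta. \tag{10}$$

On $\Omega_1$, we have $|\Delta_\delta|\le e^K\Lambda L(0)$ if $\delta\Lambda\le K$, and $|\Delta_\delta|\le R_\delta$ otherwise.

On $\Omega_0$, let $\sigma=\sup_I|S|$, and suppose first that $\delta\sigma\ge96K^2$. The covering in Lemma 1, with $t=1/(48K)$, shows that $|S|>t\sigma$ on at least half of each of $J_\pm$. Thus $\int_{J_\pm}|S|\ge1$. Either $L\ge L(\pm\delta)/2$ throughout $J_\pm$, or $L$ varies there by at least $L(\pm\delta)/2$. In both cases $L(\pm\delta)\le2\int_{J_\pm}|L'|$, so $|\Delta_\delta|\le R_\delta$.

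If instead $\delta\sigma<96K^2$, then $L\le C_KL(0)$ on $I$, while (2) and (4) give $\sup_I|S''|\le C_K\delta^{-2}$. The linear term of $S$ integrates to zero over $I$, so

$$|\ln L(\delta)-\ln L(-\delta)|\le2\delta|S(0)|+C_K\delta .$$

This completes the proof of (10).

We conclude by the device of Brezis and Lieb (1983). The function $(|\Delta_\delta-L'(0)|-R_\delta)^+$ tends to zero pointwise, and by (10) it has a majorant that is integrable against $|h|\,dG$. Hence

$$\limsup_{\delta\downarrow0}\int|h|\,|\Delta_\delta-L'(0)|\,dG\le\limsup_{\delta\downarrow0}\int|h|R_\delta\,dG\le\frac4K\sup_\Upsilon M .$$

Letting $K\to\infty$ gives (3). ■

## 3. Simulations Driven by a Sequence of Inputs

Let $\zeta_1,\zeta_2,\dots$ be the inputs, with natural filtration $(\mathcal F_i)$. Given $\mathcal F_{i-1}$, suppose that $\zeta_i$ has a positive density $f_{i,\theta}$ with respect to a reference measure that does not depend on $\theta$. An input may include components whose law is free of $\theta$. Let $\tau\ge1$ be a stopping time that is almost surely finite for each $\theta$, and let $\omega=(\zeta_1,\dots,\zeta_\tau)$. With $\ell_i(\theta)=\ln f_{i,\theta}(\zeta_i)$, the score is $S=\sum_{i\le\tau}\ell_i'$.

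### 3.1. Exponential-Family Inputs

Suppose that the $\theta$-dependent inputs come from finitely many exponential families, whose natural parameters and log-normalizing constants are analytic in $\theta$. Whatever the logic of the simulation and the stopping rule, every score is a linear combination of the derivatives of these finitely many functions. The next theorem, which holds in the general setting of §1, then applies.

**THEOREM 2.** *Suppose that all the functions $S(\cdot,\omega)$ belong to one vector space of real-analytic functions on $\Theta$, of finite dimension $m\ge2$. Then, for every cost, the bias set is $\mathcal H^{1-1/m}$-null. Moreover, $D$ is the approximate derivative of $\alpha$ at almost every $\theta$ where $h$ and $\psi$ are integrable.*

PROOF. The Wronskian of a basis is analytic and not identically zero, so its zeros are isolated. On a compact interval that avoids them, all members of the space solve one monic linear differential equation of order $m$ with continuous coefficients. Thus B1($m$) holds there with $\Omega_1$ empty. Countably many such intervals cover all but countably many points of $\Theta$, and Theorem 1 applies to each. ■

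All three examples of L'Ecuyer (1995) have $m=2$. Their scores are spanned by $1/\theta$ and $1/\theta^2$ for exponential service times, and by $1/\theta$ and $1/(1-\theta)$ for Bernoulli ones. These Wronskians do not vanish, so Theorem 1(c) is also available. The same is true if the queue is replaced by any network, under any scheduling rule, in which these are the only $\theta$-dependent inputs. The other inputs may be heavy-tailed, and $E_\theta[\tau]$ may be infinite.

Finite dimension is not the only route to (2). If $\ell_i''\le0$ and $|\ell_i'''|\le A|\ell_i''|$ for all $i$, then B1(2) holds with $\Omega_1$ empty. This is the self-concordance condition of Bach (2010), and it covers the logistic location family.

### 3.2. General Smooth Inputs

For other inputs, (2) can fail on atypical paths. A slightly higher moment of the cost makes those paths harmless.

**ASSUMPTION B2.** Each $\ell_i$ is of class $C^3$. Every point of $\Theta$ is interior to a compact interval $\Upsilon\subset\Theta$ with the following property. For $Y_i=\max_{1\le j\le3}\sup_\Upsilon|\ell_i^{(j)}|$, there are constants $c>0$ and $K_p<\infty$ such that, for all $i$, all $\theta\in\Upsilon$ and all integers $p\ge1$,

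$$E_\theta[Y_i^p\mid\mathcal F_{i-1}]\le K_p,\qquad E_\theta[-\ell_i''(\theta)\mid\mathcal F_{i-1}]\ge c.\qquad\blacksquare$$

This assumption concerns one input at a time and says nothing about $\tau$ or $h$. It holds, for example, for i.i.d. inputs when $\theta$ is a normal or Cauchy location parameter, or a gamma or Weibull shape parameter.

**THEOREM 3.** *Let B2 hold. Let $X^*$ be the set of $\theta$ at which $\psi$ is integrable and $E_\theta|h|^q<\infty$ for some $q>1$.*

*(a) The bias set meets $X^*$ in an $\mathcal H^{1/2}$-null set.*

*(b) $D$ is the approximate derivative of $\alpha$ at almost every point of $X^*$.*

*(c) If, for some $q>1$, both $E_\theta|h|^q$ and $E_\theta|hS|$ are bounded near $\theta_0$, then (3) holds at $\theta_0$. In particular, $\theta_0$ is not in the bias set.*

PROOF. It suffices to work on one interval $\Upsilon$. Put $k=K_1+1$ and $Z_n=\sum_{i\le n}Y_i$, and shrink $\Upsilon$ so that $|\Upsilon|\le c/(4k)$. Let

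$$\Omega_0=\{Z_\tau\le k\tau\ \text{ and }\ -S'\ge c\tau/2\text{ throughout }\Upsilon\}.$$

On $\Omega_0$ we have $|S''|\le k\tau\le(2k/c)|S'|$, so B1(2) holds.

Fix $\theta\in\Upsilon$. Let $\mathcal A_n$ be the event that $Z_n>kn$ or $-\sum_{i\le n}\ell_i''(\theta)<3cn/4$. By the choice of $|\Upsilon|$, we have $\Omega_1\cap\{\tau=n\}\subseteq\mathcal A_n$. For $p\ge2$, a sum of $n$ martingale differences that are bounded in $L^p$ has $L^p$ norm $O(\sqrt n)$ (Burkholder 1973). Applied to the centered $Y_i$ and $\ell_i''(\theta)$, this gives $P_\theta(\mathcal A_n)=O(n^{-p/2})$ for every $p$, uniformly in $\theta\in\Upsilon$.

Let $r=q/(q-1)$. Since $\Lambda\le Z_\tau1_{\Omega_1}$ and $E_\theta[Z_n^{2r}]=O(n^{2r})$,

$$E_\theta[\Lambda^r]\le\sum_n\big(E_\theta[Z_n^{2r}]\,P_\theta(\mathcal A_n)\big)^{1/2}$$

is bounded on $\Upsilon$. Hölder's inequality yields

$$M(\theta)\le E_\theta|hS|+C_q\,(E_\theta|h|^q)^{1/q},$$

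with $C_q$ independent of $\theta\in\Upsilon$. All three statements now follow from Theorem 1. ■

## 4. Examples in Which the Bias Set Is Large

The first example shows that the exponents cannot be lowered in Theorem 3 or, for even $m$, in Theorem 2. It also shows that "bounded" cannot be replaced by "finite" in Theorem 1(c). The second shows that Theorem 3 fails for $q=1$.

### 4.1. Normal Inputs and Flatter Peaks

**PROPOSITION 1.** *For each even $m\ge2$, there is a model on $\Theta=(-1/2,3/2)$ whose scores are polynomials of degree $m-1$, with a bounded cost such that $\alpha(\theta)=\theta$, $\psi$ is integrable at every $\theta$, and $|D|\le1/2$ on a compact set of Hausdorff dimension $1-1/m$. For $m=2$, the inputs can be taken i.i.d. $N(\theta,1/2)$, with a horizon independent of them.*

PROOF. Below, $C$ denotes constants that depend only on $m$, and $\|\cdot\|$ is the supremum norm.

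*The model.* Let $\varphi_w$ be the density proportional to $\exp[-(x/w)^m]$. Draw $w\in\{1,1/2,1/4,\dots\}$ from a law $p$ that does not depend on $\theta$, and then draw $x$ with density $\varphi_w(x-\theta)$. For $m=2$, $x$ can be realized as the mean of $\tau=w^{-2}$ inputs with law $N(\theta,1/2)$. The full sample has the same score as $x$.

A *scheme* is a family $(u_w)$ of Borel functions with finite *size* $\sum_w\|u_w\|$. Its *value* is the function $\sum_wu_w*\varphi_w$, and its *weight* is the function $\sum_w|u_w|*|\varphi_w'|$. Take $p(w)$ proportional to $\|u_w\|$ and $h=u_w(x)/p(w)$. Then $|h|$ is bounded by the size, $\alpha$ is the value, and $E_G|\psi|$ is the weight. Schemes with summable sizes can be added. Their values add, and their weights are subadditive.

*Representing a smooth function.* Let $g\in C^2(\mathbb R)$, with $g$ and $g''$ bounded, and let $v$ be one of the widths. Then $g$ is the value of a scheme with

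$$\text{size}\le\|g\|+Cv^2\|g''\|,\qquad\text{weight}\le|g|*|\varphi_v'|+Cv\|g''\|. \tag{11}$$

To see this, put $v_i=4^{-i}v$, $g_0=g$, $g_{i+1}=g_i-g_i*\varphi_{v_i}$ and $u_{v_i}=g_i$. The operators $g\mapsto g-g*\varphi_w$ commute and have norm at most 2. By symmetry, $\|g-g*\varphi_w\|\le Cw^2\|g''\|$. Hence $\|g_{i+1}\|\le C8^{-i}v^2\|g''\|$. The value telescopes to $g$, and (11) follows from $\int|\varphi_w'|=C/w$.

*The Cantor set.* Fix a large integer $k_0$, let $r_{k_0}=1$, and for $k>k_0$ put

$$d_k=2^{-(m-1)k^2}r_{k-1},\qquad w_k=2^{-k}d_k,\qquad r_k=2^{-k^2-2k}w_k .$$

These numbers satisfy

$$r_{k-1}r_k^{m-1}w_k^{-m}\le2^{-k},\qquad r_k\ge w_k^3,\qquad r_k\ge2^{-Ck^3}. \tag{12}$$

The interval of level $k_0$ is $[0,1]$. Cut each interval of level $k-1$ into cells of length $d_k$, and place a closed interval of level $k$, of length $r_k$, at the center of each cell. Let $\mathcal C$ be the resulting Cantor set.

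The natural measure on $\mathcal C$ gives each interval of level $k$ mass $r_k^{s+o(1)}$, where $s=1-1/m$. An interval with length between $r_k$ and $r_{k-1}$ meets at most two intervals of level $k-1$, and $\ln r_k/\ln r_{k-1}\to1$. The mass distribution principle and the natural covers therefore give $\dim\mathcal C=s$.

Let $U_k$ be the union of the concentric triples of the intervals of level $k$. For $k>k_0$, it is contained in the intervals of level $k-1$.

*Peaks that the estimator overlooks.* Let $b_k=\beta_k1_{[-r_k/2,r_k/2]}*\varphi_{w_k}$, with $\beta_k$ chosen so that $b_k(0)=1$. Then $\beta_k\le Cw_k/r_k$. This is the value of a one-term scheme, whose weight we denote by $\tilde b_k$. From the form of $\varphi_w$,

$$\tilde b_k(x)\le Cr_k^{m-1}w_k^{-m}\quad\text{for }|x|\le3r_k/2, \tag{13}$$

$$b_k(x)+w_k\tilde b_k(x)+w_k^2|b_k''(x)|\le Ce^{-|x|/w_k}\quad\text{for all }x. \tag{14}$$

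Starting from $V_{k_0}(\theta)=\theta$, define

$$\Pi_k(\theta)=\sum_zV_{k-1}(z)\,b_k(\theta-z),\qquad V_k=V_{k-1}-\Pi_k,$$

where $z$ runs over the centers of level $k$. We regard $\Pi_k$ as a scheme with the single width $w_k$. We claim that on $U_k$,

$$|V_k|\le4r_k,\qquad|V_k'|\le2,\qquad\text{weight of }\Pi_k\le C2^{-k}. \tag{15}$$

The first two bounds hold for $k=k_0$. Let $k>k_0$, assume the bounds at earlier levels, and let $\theta$ lie within $3r_k/2$ of a center $z$. By (12) and (13), the term indexed by $z$ has weight at most $C2^{-k}$ at $\theta$. The centers are at least $d_k=2^kw_k$ apart. By (14), the other terms together contribute at most $Cw_k^{-1}\exp(-2^{k-1})$ to $|\Pi_k|$ and to its weight. By (12), this is at most $r_k$ if $k_0$ is large.

The third bound in (15) follows. It gives $|V_k'|\le1+C\sum_{j>k_0}2^{-j}\le2$ on $U_k$. Finally, $b_k(0)=1$ gives $|V_k(z)|\le r_k$, and so $|V_k(\theta)|\le4r_k$. This proves (15).

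The size of $\Pi_k$ is at most $Cr_{k-1}2^{k^2+2k}$. This is summable, because $\ln(1/r_k)$ grows like $k^3$. Also, (14) gives $\|\Pi_k\|\le Cr_{k-1}$ and $\|\Pi_k''\|\le Cw_k^{-2}$.

*Correcting the value off $\mathcal C$.* Choose smooth functions $\chi_k$ with values in $[0,1]$ that vanish outside $U_k$, equal 1 within $r_k/2$ of the intervals of level $k$, and satisfy $\|\chi_k^{(j)}\|\le Cr_k^{-j}$ for $j=1,2$. Put

$$\Gamma_k=\chi_{k-1}V_{k-1}-\chi_kV_k-\Pi_k .$$

Then $\Gamma_k$ vanishes within $r_k/2$ of $\mathcal C$, and $\|\Gamma_k\|\le Cr_{k-1}$ and $\|\Gamma_k''\|\le Cr_k^{-2}$. Represent $\Gamma_k$ by (11) with $v=r_k^3$. The size is at most $Cr_{k-1}$. Since $\int_{|x|>r_k/2}|\varphi_v'|=2\varphi_v(r_k/2)\le Cr_k$, the weight at $\theta$ is at most

$$Cr_k^{-3}\sup_{|x-\theta|\le r_k/2}|\Gamma_k(x)|+Cr_k. \tag{16}$$

Now add the schemes of all the $\Pi_k$ and $\Gamma_k$. The total size is finite, and the value telescopes to $\chi_{k_0}V_{k_0}$, which equals $\theta$ on $\Theta$. On $\mathcal C$, (15) and (16) bound the weight by $C2^{-k_0}$, which is at most $1/2$ for large $k_0$.

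It remains to consider $\theta$ at distance $2a>0$ from $\mathcal C$. For large $k$, we have $\Gamma_k=-\Pi_k$ within $r_k/2$ of $\theta$. There, (14) bounds both $|\Pi_k|$ and its weight by $Cw_k^{-1}e^{-a/w_k}$. Since $r_k\ge w_k^3$, (16) shows that the total weight at $\theta$ is finite. ■

### 4.2. Cauchy Inputs

**PROPOSITION 2.** *Let the inputs be i.i.d. Cauchy with location $\theta\in(0,1)$ and unit scale. Let $\tau$ be independent of them, with $P(\tau=n)=2^{-n}$. There is a cost, integrable for every $\theta$, such that $\alpha(\theta)=\theta$ for every $\theta$, while $\psi$ is integrable with mean zero for almost every $\theta$.*

PROOF. The score of a sample $(x_j)$ is $\sum_jg(\theta-x_j)$, where $g(y)=-2y/(1+y^2)$. We first show that such scores, with sample sizes as large as desired, approximate every continuous function uniformly on $[0,1]$.

Let $v\in C_c^\infty(\mathbb R)$, and take $x_j=j\rho-\rho v(j\rho)$ for $|j|\le N$. By Taylor's formula, the score is

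$$\sum_{|j|\le N}g(\theta-j\rho)+\sum_{|j|\le N}\rho\,v(j\rho)g'(\theta-j\rho)+O(\rho).$$

As $N\to\infty$, the first sum converges uniformly on $[0,1]$ to

$$-\frac{2\pi}\rho\operatorname{Re}\cot\frac{\pi(\theta+\mathrm i)}\rho=O(\rho^{-1}e^{-2\pi/\rho}).$$

Letting $N\to\infty$ and then $\rho\to0$, we therefore approximate $v*g'$. These convolutions are dense in $C[0,1]$. Indeed, a signed measure $\nu$ that annihilates them satisfies $\nu*g'=0$, because $g'$ is even. The Fourier transform of $g'$ is $-2\pi|\xi|e^{-|\xi|}$, which vanishes only at 0, so $\nu=0$.

Let $b\in C^1[0,1]$ be positive, and let $\varepsilon>0$. By approximating $b'/b$ with a score, we obtain an arbitrarily large $n$, a sample $x\in\mathbb R^n$ with joint density $f_\theta(x)$, and a constant $c>0$ such that

$$\sup_\theta|cf_\theta(x)-b(\theta)|<\varepsilon,\qquad\sup_\theta|cf_\theta'(x)-b'(\theta)|<\varepsilon .$$

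These inequalities persist on a small cube $R$ around $x$. Consider the cost equal to $2^nc/\mathrm{vol}(R)$ when $\tau=n$ and the inputs fall in $R$, and to zero otherwise. Its expectation and the derivative of its expectation are within $\varepsilon$ of $b$ and $b'$. Its LR estimator is unbiased, and $E_G|\psi|\le|b'|+\varepsilon$. We say that this cost *realizes $b$ within $\varepsilon$*.

Choose smoothed staircases $F_k\in C^1[0,1]$ with $|F_k(\theta)-\theta|\le2^{-k}$ and with $F_k'=0$ outside a set $O_k$ of measure at most $2^{-k}$. Take $F_0=0$. We construct costs $h_1,h_2,\dots$ such that $H_k(\theta)=E_\theta[h_1+\dots+h_k]$ and $H_k'$ are within $2^{-k}$ of $F_k$ and $F_k'$. This holds for $H_0=0$.

Given $H_{k-1}$, the function $e_k=F_k-H_{k-1}$ satisfies $|e_k|\le5\cdot2^{-k}$. Realize the positive functions $e_k+6\cdot2^{-k}$ and $6\cdot2^{-k}$ within $2^{-k-1}$, using two sample sizes not used before. Let $h_k$ be the difference of the two costs. Then $H_k$ is as required, and

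$$E_\theta|h_k|\le18\cdot2^{-k}\ \text{ for all }\theta,\qquad E_\theta|h_kS|\le3\cdot2^{-k}\ \text{ for }\theta\notin O_k\cup O_{k-1}.$$

Thus $h=\sum_kh_k$ is integrable for every $\theta$, and $\alpha(\theta)=\lim_kH_k(\theta)=\theta$. By the Borel–Cantelli lemma, almost every $\theta$ lies in only finitely many $O_k$. At such a $\theta$, $\psi$ is integrable and $D(\theta)=\lim_kH_k'(\theta)=0$. ■

## 5. Conclusion

For the models of §3, domination is needed only to rule out a thin set of parameter values. Under the hypothesis of Theorem 2, an integrable LR estimator is unbiased wherever the derivative exists, apart from an $\mathcal H^{1-1/m}$-null set. Under B2, the same holds with exponent 1/2 wherever the cost has a moment of order above one. A parameter drawn from any density avoids these sets with probability one. At a prescribed parameter value, Theorem 3(c) asks only for local bounds on two expectations. The Cauchy example shows that smoothness of the inputs does not, by itself, make integrability sufficient.

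Our results concern bias only, and an unbiased LR estimator can have infinite variance (L'Ecuyer 1995). We have not treated costs that depend explicitly on $\theta$, and we do not know whether the exponent $1-1/m$ is sharp for odd $m$.
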